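\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amsthm,amsfonts}

\newcommand{\C}{\mathbb{C}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\nullsp}{\mathcal{N}}
\newcommand{\pat}{\mathcal{Z}}
\newcommand{\pairs}{\mathcal{S}}
\newcommand{\op}{\mathrm{op}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{frontmatter}

\title{Subspace-preserving sparsification of matrices:\\
a short proof by orthogonal projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jhurani's sparsification method replaces a matrix $A$ by a sparse matrix $X$
that minimizes a weighted misfit subject to left and right null-space
constraints. We show that $X = LA = AR$, where $(L,R)$ is the orthogonal
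projection of the pair $(I,I)$, in the unweighted Frobenius norm, onto the
space of pairs for which $LA$ and $AR$ agree and fit the sparsity pattern.

This description gives a short proof of Jhurani's theorem that $X$ is unique
and is Hermitian, complex-symmetric, Hamiltonian, circulant,
centrosymmetric, persymmetric, or of one of the six skew types, whenever $A$
is. The rank of $A$ is arbitrary. Preservation of structure is proved for
every pattern that shares the relevant symmetry of $A$. This includes the
method's own $L_p$ norm based pattern with its rule of keeping tied entries.
\end{abstract}

\begin{keyword}
Sparsification \sep Matrix structure \sep Orthogonal projection \sep
Multiplicative perturbation
\end{keyword}

\end{frontmatter}

\section{Introduction}

We give a short proof that the sparsification method of Jhurani~\cite{J1}
preserves twelve common matrix subspaces. The method chooses a sparsity
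pattern from the magnitudes of the entries of an input matrix $A$. It then
fills the pattern by minimizing a misfit that weights the small singular
values of $A$ most heavily, while requiring every left or right null vector of
$A$ to remain one for the output $X$. An earlier version, used to precondition
high-order finite element systems, handled real symmetric matrices and imposed
symmetry on the output~\cite{ABJ}. The main theorem
of~\cite{J1}, Theorem~5.9 there, says that constraints of this kind are
unnecessary.

The original proof treats the misfit and the null-space constraints
separately. It rewrites the misfit with the pseudoinverse, forms its Hessian as
a Kronecker sum, and obtains uniqueness from the spectrum of that sum, with
different arguments for full and deficient rank
\cite[Sections 2.4--2.6]{J1}. It then works out, case by case, how the misfit
and the two null-spaces transform under a symmetry
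\cite[Lemmas 5.2 and 5.3]{J1}. The sequel~\cite{J2} follows the same plan for
an approximate variant of the method, which we do not consider. We know of no
other proof.

Our contribution is a change of unknowns that makes all of those steps
unnecessary. We write
$$
X = LA = AR
$$
and solve for the two factors. The null-space constraints then hold
automatically, and the weights in the misfit cancel. What remains is to find
the point of a linear space nearest to $(I,I)$. That point is unique whatever
the rank of $A$. Moreover, the space is defined by matrix products and zero
entries alone, so its symmetries can be read off directly. We use no
pseudoinverse and no derivative. We also prove the invariance of the sparsity
pattern, which in~\cite{J1} rests on properties listed without proof. For this
we keep tied entries, as suggested in \cite[Remark 3.5]{J1}. With arbitrary
tie-breaking the theorem is false (Remark~\ref{rmk:ties}).

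Several ingredients come from earlier work. The family of symmetries, and the
final passage from uniqueness to structure, are taken from~\cite{J1}; the
latter is a classical principle (see~\cite{Wat} for a discussion). The
equivalence of a null-space inclusion with a factorization is the
finite-dimensional case of Douglas's lemma~\cite{Dou}, and the least-norm
factor goes back to Penrose~\cite{Pen}. We prove the little that we need of
both. Multiplicative perturbations are a standard tool in matrix
analysis~\cite{CDM}, and Gonz\'alez~\cite{Gon} studies approximate inverse
preconditioners as projections of a single identity matrix. Finally,
\cite[Section 4.3]{J1} expresses the minimum misfit through distances to the
identity in singular vector coordinates, but uses this only for spectral
bounds.

The paper is organized as follows. Section~\ref{sec:opt} states the
optimization problem and solves it by projection. Section~\ref{sec:pattern}
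recalls the sparsity pattern and proves its invariance.
Section~\ref{sec:preserve} deduces the preservation of subspaces.

\section{The optimization problem as a projection}
\label{sec:opt}

\subsection{Notation}

We write $Y^T$, $Y^*$, and $\nullsp(Y)$ for the transpose, conjugate
transpose, and null-space of $Y$. A norm without a subscript is the Euclidean
or Frobenius norm. Pairs of matrices carry the Euclidean norm given by
$\norm{(L,R)}^2 = \norm{L}^2 + \norm{R}^2$.

The input $A \in \C^{m \times n}$ has rank $r \ge 0$, positive singular values
$\sigma_1,\dots,\sigma_r$, and orthonormal bases of singular vectors
$u_1,\dots,u_m$ and $v_1,\dots,v_n$. Thus $Av_i = \sigma_i u_i$ and
$A^*u_i = \sigma_i v_i$ for $i \le r$, while the remaining $v_i$ span
$\nullsp(A)$ and the remaining $u_i$ span $\nullsp(A^*)$.

A \emph{pattern} is a matrix $Z \in \{0,1\}^{m \times n}$. We say that $X$
\emph{fits} $Z$ if $X_{ij} = 0$ whenever $Z_{ij} = 0$.

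\subsection{The misfit as a distance to the identity}

The misfit of~\cite{J1} is
\begin{equation}
\label{eq:J}
J(X;A) = \frac12 \sum_{i=1}^r \frac{\norm{(X-A)v_i}^2}{\sigma_i^2}
       + \frac12 \sum_{i=1}^r \frac{\norm{(X-A)^*u_i}^2}{\sigma_i^2},
\end{equation}
and the sparsification problem for a pattern $Z$ is
\begin{equation}
\label{eq:min}
\min_{X} J(X;A) \quad \text{subject to} \quad
\nullsp(A) \subseteq \nullsp(X), \;\;
\nullsp(A^*) \subseteq \nullsp(X^*), \;\;
X \text{ fits } Z.
\end{equation}

\begin{definition}
A pair $(L,R) \in \C^{m \times m} \times \C^{n \times n}$ \emph{represents}
$X$ if $X = LA = AR$.
\end{definition}

\begin{lemma}
\label{lem:factor}
A matrix $X$ satisfies both null-space constraints in~\eqref{eq:min} if and
only if some pair represents it. In that case
$$
2J(X;A) = \min \left\{ \norm{L-I}^2 + \norm{R-I}^2 :
(L,R) \text{ represents } X \right\}.
$$
\end{lemma}

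\begin{proof}
Write $X = LA$ as $(L-I)A = X-A$ and apply both sides to each $v_i$. The
equation becomes
$$
(L-I)u_i = \frac{(X-A)v_i}{\sigma_i} \quad (i \le r),
\qquad\qquad Xv_i = 0 \quad (i > r).
$$
The conditions on the left prescribe $L-I$ on $u_1,\dots,u_r$ and leave it
free on the other $u_i$. Those on the right say that
$\nullsp(A) \subseteq \nullsp(X)$. So $L$ exists exactly when this inclusion
holds. The least value of $\norm{L-I}^2 = \sum_{i=1}^m \norm{(L-I)u_i}^2$ is
then the first sum in~\eqref{eq:J}, attained by setting the free values to
zero. The same argument for $X^* = R^*A^*$ gives the second inclusion and the
second sum. For a fixed $X$ the two factors are chosen independently, so the
minima add.
\end{proof}

\subsection{Existence and uniqueness}

Consider the linear space of pairs
$$
\pairs(A,Z) = \{ (L,R) : LA = AR \text{ and this matrix fits } Z \}.
$$

\begin{theorem}
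\label{thm:proj}
For every $A \in \C^{m \times n}$ and every pattern $Z$,
problem~\eqref{eq:min} has exactly one solution. It is the matrix represented
by the orthogonal projection of $(I,I)$ onto $\pairs(A,Z)$.
\end{theorem}

\begin{proof}
Let $d$ be the distance from $(I,I)$ to $\pairs(A,Z)$. By
Lemma~\ref{lem:factor}, the feasible matrices are those represented by pairs
in $\pairs(A,Z)$, and each satisfies $2J(X;A) \ge d^2$. Equality holds exactly
when $X$ is represented by a pair in $\pairs(A,Z)$ at distance $d$ from
$(I,I)$. The orthogonal projection is the only such pair.
\end{proof}

We denote the solution by $X(A,Z)$. The misfit and the null-spaces play no
further part in the proof.

\section{The $L_p$ norm based sparsity pattern}
\label{sec:pattern}

\subsection{Definition by thresholds}

We recall the construction described in \cite[Sections 3.2--3.4]{J1}. Fix
$p \in [0,\infty]$ and $q \in [0,1]$. The quantity $\norm{x}_p$ is the usual
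norm for $p \ge 1$, the sum $\sum_i |x_i|^p$ for $0<p<1$, and the number of
non-zero entries for $p=0$.

A \emph{line} of $A$ is a row or a column. Let $x$ be a line of length $\ell$,
and let $a_1 \le \dots \le a_\ell$ be the moduli of its entries. The method
discards as many small entries as it can, within a norm budget and while
keeping at least $N = \min(\ell-r+1, \norm{x}_0)$ of them. This is the number
chosen in \cite[Section 3.4.2]{J1}, capped by the number of non-zeros
available. Accordingly, let $k$ be the largest integer with
$$
0 \le k \le \ell-N \quad \text{and} \quad
\norm{(a_1,\dots,a_k)}_p \le (1-q) \norm{(a_1,\dots,a_\ell)}_p,
$$
where the empty list has norm zero. The smallest modulus kept is
$\tau(x) = a_{k+1}$, with $a_{\ell+1} = \infty$, and all entries tied with it
are kept too. A position belongs to the pattern $\pat(A)$ if its row or its
column keeps it:
\begin{equation}
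\label{eq:pattern}
\pat(A)_{ij} = 1 \iff
|A_{ij}| \ge \min \{ \tau(\text{row } i), \, \tau(\text{column } j) \}.
\end{equation}
The only feature of $\tau(x)$ that we use is that it depends on nothing but
$r$ and the sorted moduli of $x$.

\subsection{Invariance of the pattern}

A \emph{complex permutation matrix} is a permutation matrix whose ones have
been replaced by complex numbers of modulus one. Such a matrix is unitary.

\begin{definition}
A \emph{symmetry} is a map $f(Y) = P Y^{\op} Q$, where $Y^{\op}$ is a fixed
choice among $Y$, $Y^T$, and $Y^*$, and $P,Q$ are complex permutation matrices
of compatible sizes.
\end{definition}

These are the maps of \cite[Definition 5.1]{J1}, with the unimodular scalar
there absorbed into $P$. A symmetry moves the entries of a matrix by a
bijection $\pi$ of positions, in the sense that
$|f(Y)_{\pi(i,j)}| = |Y_{ij}|$ for all $Y$. We define the moved pattern $Z^f$
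by $(Z^f)_{\pi(i,j)} = Z_{ij}$. Then $Y$ fits $Z$ if and only if $f(Y)$ fits
$Z^f$.

\begin{lemma}
\label{lem:pattern}
For every $A$ and every symmetry $f$, we have $\pat(f(A)) = \pat(A)^f$.
\end{lemma}

\begin{proof}
The matrices $A$ and $f(A)$ have the same rank, and $\pi$ carries the two
lines through $(i,j)$ onto the two lines through $\pi(i,j)$ without changing
any modulus. Hence the test~\eqref{eq:pattern} for $A$ at $(i,j)$ is the same
inequality as the test for $f(A)$ at $\pi(i,j)$.
\end{proof}

\section{Preservation of subspaces}
\label{sec:preserve}

\subsection{Invariance of the projection}

\begin{theorem}
\label{thm:inv}
For every $A \in \C^{m \times n}$, every pattern $Z$, and every symmetry $f$,
$$
X(f(A),Z^f) = f(X(A,Z)).
$$
\end{theorem}

\begin{proof}
By composition, it suffices to treat $f(Y) = PYQ$ and $f(Y) = Y^{\op}$ with
$\op \in \{T,*\}$. For these two maps, the equations $X = LA = AR$ are
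equivalent to
$$
f(X) = (PLP^*)\,f(A) = f(A)\,(Q^*RQ)
\quad \text{and} \quad
f(X) = R^{\op} f(A) = f(A)\,L^{\op},
$$
respectively. So the map sending $(L,R)$ to $(PLP^*,Q^*RQ)$, respectively to
$(R^{\op},L^{\op})$, carries $\pairs(A,Z)$ onto $\pairs(f(A),Z^f)$, and turns
a pair representing $X$ into one representing $f(X)$. This map preserves
distances and sends $(I,I)$ to $(I,I)$. It therefore sends the nearest pair to
the nearest pair, and Theorem~\ref{thm:proj} gives the claim.
\end{proof}

Together with Lemma~\ref{lem:pattern}, this recovers \cite[Theorem 5.5]{J1}
for all rectangular inputs.

\subsection{The twelve matrix subspaces}

From now on $m=n$. Let $E$ be the identity matrix with its columns in reverse
order. For $\varepsilon = \pm1$, and for even $n$ in the case of $K$, put
$$
C_\varepsilon = \begin{bmatrix} 0 & I_{n-1} \\ \varepsilon & 0 \end{bmatrix},
\qquad
K = \begin{bmatrix} 0 & I_{n/2} \\ -I_{n/2} & 0 \end{bmatrix}.
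$$
All of these are complex permutation matrices. Table~\ref{tab:spaces} lists
the subspaces as they are defined in~\cite{J1}. Since $E^{-1} = E$,
$K^{-1} = -K$, and $C_\varepsilon^{-1} = C_\varepsilon^*$, each defining
equation is equivalent to $f(Y) = Y$ for the symmetry beside it.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|l|l|l|}
\hline
Subspace & Defining equation & Symmetry $f(Y)$ \\ \hline\hline
Hermitian         & $Y = \varepsilon Y^*$     & $\varepsilon Y^*$    \\ \hline
complex-symmetric & $Y = \varepsilon Y^T$     & $\varepsilon Y^T$    \\ \hline
Hamiltonian       & $KY = -\varepsilon Y^*K$  & $\varepsilon KY^*K$  \\ \hline
circulant         & $YC_\varepsilon = C_\varepsilon Y$
                  & $C_\varepsilon Y C_\varepsilon^*$                \\ \hline
centrosymmetric   & $YE = \varepsilon EY$     & $\varepsilon EYE$    \\ \hline
persymmetric      & $YE = \varepsilon EY^*$   & $\varepsilon EY^*E$  \\ \hline
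\end{tabular}
\caption{The named subspace has $\varepsilon = 1$, and its skew counterpart
has $\varepsilon = -1$.}
\label{tab:spaces}
\end{table}

\begin{theorem}[Jhurani]
\label{thm:main}
Let $A$ lie in one of the twelve subspaces of Table~\ref{tab:spaces}, with
symmetry $f$. Let $Z$ be the pattern $\pat(A)$ of~\eqref{eq:pattern}, or any
other pattern with $Z^f = Z$. Then the unique solution of~\eqref{eq:min} lies
in the same subspace.
\end{theorem}

\begin{proof}
Since $f(A) = A$, Lemma~\ref{lem:pattern} gives $\pat(A)^f = \pat(A)$. Thus
$Z^f = Z$ in either case, and Theorem~\ref{thm:inv} gives
$f(X(A,Z)) = X(A,Z)$.
\end{proof}

\begin{remark}
Entry-wise conjugation is the composition of $Y \mapsto Y^T$ and
$Y \mapsto Y^*$, and it moves no position. By Theorem~\ref{thm:inv}, a real
input therefore has a real output for every pattern. This covers the real
symmetric and real skew-symmetric subspaces, which also appear
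in~\cite[Table 1]{J1}.
\end{remark}

\begin{remark}
\label{rmk:ties}
Theorem~\ref{thm:main} applies to any treatment of ties that has the
invariance properties listed in \cite[Section 3.5]{J1}, since they imply
$Z^f = Z$. Some such condition is necessary. Take $p=1$, $q=\frac12$, and the
skew-circulant matrix $A$ below, so that $k=1$ in every line. If each line
discarded its first entry instead of keeping the tie, only position $(1,1)$
would be removed. Both singular values of $A$ equal $\sqrt2$, so
$J(X;A) = \frac12 \norm{X-A}^2$ and the null-space constraints are vacuous.
The input and output would be
$$
A = \begin{bmatrix} 1 & 1 \\ -1 & 1 \end{bmatrix},
\qquad
X = \begin{bmatrix} 0 & 1 \\ -1 & 1 \end{bmatrix}.
$$
The diagonal of $X$ is not constant, so $X$ is not skew-circulant.
\end{remark}

\end{document}
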